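\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\KH}{\mathcal{K}_H}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\it $\diamond$ \underline{#1}}.}
\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\begin{document}
\title[Sojourn-free periods of fractional Brownian motion queues]{Sojourn-free periods of fractional Brownian motion queues: long-time asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $Q$ be the stationary fluid queue with service rate $c>0$ whose input is a fractional Brownian motion with Hurst index $H$. For a fixed level $u>0$ and $T\to\infty$ we analyse
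\[
p_T=\pk{\int_0^T\I(Q(t)>u)dt=0},
\]
the tail of the time to the first overflow. For $H<1/2$ we prove that $\ln p_T=-\theta T+(\mu^2/2+o(1))T^{2H}$ with $\theta,\mu>0$. For $H>1/2$ we prove that $\ln p_T\sim-CT^{2-2H}(\ln T)^{1/H}$, where $C$ is explicit and does not depend on $c$, and we determine $\ln p_T$ up to a relative error $o(1/\ln T)$. For $H\ne1/2$ we obtain the exact asymptotics of the probability of a sojourn in $[T,T+s]$, $s=o(T)$, given none in $[0,T]$. For $H>1/2$ the conditioned workload collapses to zero and, after a logarithmic rescaling, converges to a stationary fractional Brownian queue. Finally, for $u\to\infty$ we characterise the horizons $T\ge u/c$ on which the Poisson approximation of $\ln p_T$ is valid.

\section{Introduction}
Since the work of Norros \cite{Nor}, the fluid queue with fractional Brownian input has been the basic model of a buffer that receives traffic with memory; see the monograph \cite{Man}. Let $B_H(t),t\in\R$, be a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, i.e., a centered continuous Gaussian process with $B_H(0)=0$ and $Var(B_H(t)-B_H(s))=|t-s|^{2H}$. The stationary workload at service rate $c>0$ is
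\[
Q(t)=Q_c(t)=\sup_{s\le t}\big(B_H(t)-B_H(s)-c(t-s)\big),\quad t\in\R.
\]

The excursions of $Q$ above a level $u\to\infty$ are well understood. The exact asymptotics of $\pk{\sup_{[0,T]}Q>u}$ are given in \cite{Pit,DL}, and those of sojourn times in \cite{DHLM}. The logarithmic order of the time needed to reach $u$ was found in \cite{ZG}, and its exponential limit law in \cite{HP}; see also \cite[Lem 4.1]{DKKM}. D\c{e}bicki, Hashorva and Liu \cite{DHL} asked how an observed sojourn above $u$ affects later sojourns, and answered this for high levels and short time windows.

A buffer, however, has a fixed size, and what is usually observed is a long period without congestion. This leads to the opposite conditioning. With $L_u[a,b]=\int_a^b\I(Q(t)>u)dt$, we consider
\begin{equation}\label{main}
p_T(u,c)=\pk{L_u[0,T]=0}\quad\text{and}\quad\pk{L_u[T,T+s]>0\,\big|\,L_u[0,T]=0}
\end{equation}
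for fixed $u$, as $T\to\infty$. For $H=1/2$ the process $Q$ is a diffusion, and Sturm--Liouville theory gives the classical picture: $p_T\sim Ce^{-\vartheta T}$, the hazard rate tends to $\vartheta$, and the conditioned workload has a quasi-stationary limit. To our knowledge, even the leading term of $\ln p_T$ was not known for any other $H$. We find two regimes:
\begin{enumerate}[(i)]
\item $H<1/2$: the hazard rate has a positive limit $\theta$, but $p_T$ exceeds $e^{-\theta T}$ by a stretched exponential factor;
\item $H>1/2$: the hazard rate decays like $T^{1-2H}(\ln T)^{1/H}$, and the conditioned queue behaves locally as if its service rate were of order $(\ln T)^{1/(2H)}$.
\end{enumerate}

The closest earlier results concern the probability that a stationary \emph{Gaussian} process stays on one side of a level. The existence of exponential rates is studied in \cite{FFMk}. For non-summable correlations, see \cite{DM} and the sharp logarithmic asymptotics and entropic repulsion obtained by Feldheim, Feldheim and Muirhead \cite{FFMu}. The mechanism there is a shift along an equilibrium potential, which goes back to Bolthausen, Deuschel and Zeitouni \cite{BDZ}. It also produces our leading term for $H>1/2$, and the proof of Theorem \ref{TH2}(ii) follows their scheme. The correction terms, the hazard rates and the local limit of the non-Gaussian process $Q$ need a different argument.

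We split $-\ln p_T$ into the energy of the conditional mean of the input and an entropy of its fluctuations. This entropy is additive over separated time intervals up to logarithmic errors. Its density is a convex function of the service rate, which plays the role of the surface tension in gradient interface models \cite{FS}. Subadditivity is a non-symmetric form of Royen's correlation inequality \cite{Roy}. Such forms appear in \cite{NT,CO,Am}, and we claim no novelty for that inequality.

{\it Structure of the paper}: Section \ref{s.pre} introduces the entropy density and relates it to the high-level theory. Section \ref{s.main} contains the results on \eqref{main}. The proofs are given in Section \ref{s.proofs}, and two Gaussian lemmas are proved in the Appendix.

\section{Preliminary results}\label{s.pre}
Put $\Lambda_T(u,c)=-\ln p_T(u,c)$ and, with $\mathcal H_{2H}$ the Pickands constant,
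\[
z=z(u,c)=\min_{t>0}\frac{u+ct}{t^H}=\frac{c^Hu^{1-H}}{H^H(1-H)^{1-H}},\qquad
\lambda(u,c)=\frac{\mathcal H_{2H}^2\sqrt{1-H}}{2^{1/H}H^{3/2}}\,\frac cu\,z^{2/H-2}e^{-z^2/2}.
\]
By self-similarity,
\begin{equation}\label{scal}
\Lambda_{aT}(u,c)=\Lambda_T(a^{-H}u,a^{1-H}c),\quad a>0,
\end{equation}
and this substitution preserves $z$, $cT/u$ and $\lambda T$. Thus the result of \cite{Pit} and \cite[Thms 3.1--3.3]{DL}, stated there for fixed $c$ and the time-reversed process, gives for every fixed $N$
\begin{equation}\label{pit}
1-p_T(u,c)\sim\lambda(u,c)T\quad\text{as }z\to\infty\text{ with }1\le cT/u\le z^N.
\end{equation}

Let $\G$ be the closed linear span of $B_H(t),t\in\R$, in $L^2(\mathbb P)$, with norm $\|\cdot\|$. Define
\begin{equation}\label{theta}
\theta(u,c)=-\lim_{T\to\infty}\frac1T\ln\inf_{\xi\in\G}\E{e^{\xi}\,\I\big(B_H(t)-B_H(s)\le u+c(t-s),\ 0\le s\le t\le T\big)}.
\end{equation}
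Informally, this is the cost per unit time of avoiding overflow without changing the mean of the input.

\begin{sat}\label{prop.1}
Let $H\in(0,1)$. The limit \eqref{theta} exists and defines a positive, finite, convex function on $(0,\infty)^2$, with $\theta(a^{-H}u,a^{1-H}c)=a\theta(u,c)$. If $\partial_c^+$ denotes the right derivative, then
\[
\mu(u,c):=-\partial_c^+\theta(u,c)>0.
\]
Moreover, $\theta\sim\lambda$ and $\mu\sim Hz^2\lambda/c$ as $z\to\infty$.
\end{sat}

The Poisson approximation $\Lambda_T\sim\lambda T$ is known when $u\to\infty$ and $\lambda T$ stays bounded \cite{HP,DL,DKKM}. The next result gives its full range.

\begin{sat}\label{prop.2}
Fix $H\in(0,1)$ and $c>0$. Let $u\to\infty$ and $T=T(u)\ge u/c$. Then
\[
\Lambda_T(u,c)\sim\lambda(u,c)T\quad\text{if and only if}\quad u^{4-4H}\lambda(u,c)T^{2H-1}\to0.
\]
In particular, for $H\le1/2$ no upper restriction on $T$ is needed.
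\end{sat}

\section{Main results}\label{s.main}
In this section $u,c>0$ are fixed and $T\to\infty$.

\smallskip
{\it Negatively correlated input.} Here the decay is exponential, with an unbounded correction.

\begin{theo}\label{TH1}
If $H<1/2$, then
\[
\pk{L_u[0,T]=0}=\exp\Big(-\theta(u,c)T+\frac{\mu(u,c)^2}{2}T^{2H}(1+o(1))\Big).
\]
\end{theo}

{\it Long-range dependent input.} For $H>1/2$ let
\[
k(t)=H(2H-1)|t|^{2H-2},\qquad w(t)=\frac{(t(1-t))^{1/2-H}\,\I(0<t<1)}{2H\,\Gamma(3/2-H)\Gamma(H+1/2)},\qquad h=k*w.
\]
The function $h$ is positive and continuous, and $h=1$ on $[0,1]$; see \cite{NVV}. Set
\[
\KH=\int_0^1w(t)dt=\frac{\Gamma(3/2-H)}{2H\,\Gamma(H+1/2)\Gamma(3-2H)},\qquad\mathcal D_H=\int_0^1w(t)(1-\ln w(t))dt.
\]
For large $T$, let $b_T$ be the largest solution $b$ of
\begin{equation}\label{bT}
Hz(u,b)^2\lambda(u,b)=b^2T^{1-2H}.
\end{equation}
Then $z(u,b_T)^2\sim(4H-2)\ln T$, that is,
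\[
b_T\sim H\Big(\frac{1-H}{u}\Big)^{(1-H)/H}\big((4H-2)\ln T\big)^{1/(2H)}.
\]

\begin{theo}\label{TH2}
Let $H>1/2$.
\begin{enumerate}[(i)]
\item We have
\[
-\ln\pk{L_u[0,T]=0}=\frac{(b_T-c)^2}{2}\,T^{2-2H}\Big(\KH+\frac{\mathcal D_H+o(1)}{H(2H-1)\ln T}\Big).
\]
\item For $\gamma\in[0,1)$ and $\nu=\min(2H-1,1-\gamma)$,
\[
-\ln\pk{L_u[0,T]\le T^\gamma}\sim\frac{H^2\KH}{2}\Big(\frac{1-H}{u}\Big)^{2(1-H)/H}T^{2-2H}(2\nu\ln T)^{1/H}.
\]
\end{enumerate}
\end{theo}

\begin{remark}
\begin{enumerate}[(i)]
\item A relation $p_T\sim Ce^{-\vartheta T}$ holds only for $H=1/2$. For $H>1/2$ the time to overflow has no exponential moments, and the service rate does not enter the leading term of $\ln p_T$.
\item Theorems \ref{TH1} and \ref{TH2} are expansions of $\ln p_T$. They do not determine $p_T$ up to a factor $1+o(1)$.
\end{enumerate}
\end{remark}

{\it The queue after a sojourn-free period.} For the conditional probability in \eqref{main} the asymptotics are exact.

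\begin{theo}\label{TH3}
Let $H\ne1/2$. Put $r(T)=\theta(u,c)$ if $H<1/2$, and $r(T)=(1-H)\KH b_T^2T^{1-2H}$ if $H>1/2$. For every $s=s(T)>0$ with $s=o(T)$,
\[
\pk{L_u[T,T+s]>0\,\big|\,L_u[0,T]=0}=1-\exp\big(-s\,r(T)(1+o(1))\big).
\]
In particular, the remaining time to overflow, multiplied by $r(T)$, is asymptotically unit exponential.
\end{theo}

\begin{theo}\label{TH4}
Let $H>1/2$, $\varepsilon_T=b_T^{-1/(1-H)}$ and $t_T/T\to x\in[0,\infty)$. Conditionally on $L_u[0,T]=0$,
\[
\big\{\varepsilon_T^{-H}Q(t_T+\varepsilon_Tt),\ t\in\R\big\}\ \Longrightarrow\ \big\{Q_{h(x)}(t),\ t\in\R\big\}
\]
weakly in $C(\R)$ with the locally uniform topology.
\end{theo}

\begin{remark}
For $t_T=T$ the theorem says that the conditioned workload $Q(T)$ is of order $(\ln T)^{-1/(2-2H)}$. So it tends to zero, and its rescaled limit is the stationary workload at service rate $1$. Since $h>0$, the workload is still of this order at every later time $xT$, $x>1$.
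\end{remark}

\section{Proofs}\label{s.proofs}
The letter $C$ denotes positive constants that depend only on the parameters held fixed. We write $B_H(f)=\int fdB_H$. For a function $g$, let $\xi_g\in\G$ be the element, if it exists, with $\E{B_H(t)\xi_g}=\int_0^tg$ for all $t$, and put $\|g\|_*=\|\xi_g\|$. Up to constant factors,
\begin{equation}\label{spec}
\|B_H(f)\|^2=\int|\hat f(\omega)|^2|\omega|^{1-2H}d\omega,\qquad\|g\|_*^2=\int|\hat g(\omega)|^2|\omega|^{2H-1}d\omega.
\end{equation}
In particular $\xi_g$ exists for Schwartz functions $g$. We have $\E{B_H(f)\xi_g}=\int fg$ and $\|g(\cdot/T)\|_*=T^{1-H}\|g\|_*$. For $H>1/2$ also $\xi_{k*f}=B_H(f)$, whence $\|h\|_*^2=\|B_H(w)\|^2=\KH$.

A \emph{convex event} is a countable intersection $K=\bigcap_i\{\xi_i\le a_i\}$ with $\xi_i\in\G$, $a_i\in\R$. For $\eta\in\G$ put $K^\eta=\bigcap_i\{\xi_i\le a_i+\E{\xi_i\eta}\}$. The Cameron--Martin formula reads
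\begin{equation}\label{CM}
\pk{K^\eta}=e^{-\|\eta\|^2/2}\,\E{e^{-\eta}\I_K}.
\end{equation}
If $\pk K>0$, define $\eta_K\in\G$ by $\E{\xi\eta_K}=-\E{\xi\,|\,K}$, $\xi\in\G$. Our main tool is
\[
\J(K)=-\ln\inf_{\xi\in\G}\E{e^\xi\I_K}\in[0,\infty],
\]
whose properties are collected in Lemmas \ref{lemA} and \ref{lemB} in the Appendix.

For a right-continuous function $S$ (the cumulative service), consider the inequalities
\[
B_H(t)-B_H(s)\le u+S(t)-S(s),\quad s\le t.
\]
Let $E_I(S)$ be the event that they hold for all $s,t$ in $I=[a,b)$. Let $\A_T(S)$ be the event that they hold for all $t\in[0,T)$ and all $s\le t$. Rational $s,t$ suffice, so both are convex events. For $S(t)=ct$ we write $E_I(u,c)$ and $\A_T(u,c)=\{L_u[0,T]=0\}$. Passing from $K$ to $K^\eta$ adds $\E{B_H(\cdot)\eta}$ to $S$. We put $S(I)=S(b)-S(a)$.

For fixed $c$ and large $R$ we shall use
\begin{equation}\label{long}
\pk{\exists\,s\le2,\ t\ge-2:\ t-s\ge R,\ |B_H(t)-B_H(s)|>c(t-s)}\le e^{-R^{2-2H}/C}.
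\end{equation}
Indeed, here $|s|+|t|\le t-s+8$, so the event forces $\sup_t(|B_H(t)|-c|t|/2)>cR/4-2c$. Now apply \eqref{pit} to $Q_{c/2}$.

\subsection{Proof of Proposition \ref{prop.1}}
Put $J_T(u,c)=\J(E_{[0,T)}(u,c))$ and, for the moment, $\theta=\limsup_TJ_T/T$. This function is non-increasing in $c$, convex by Lemma \ref{lemA}(i), and scales as claimed by self-similarity. We set $\theta(u,c)=\infty$ for $c\le0$.

\step{Existence of the limit} Let $S$ be continuous and $N_r(t)=\lfloor(t+r)/\ell\rfloor$. The jumps of $N_r$ cut $[0,T)$ into at most $T/\ell+2$ intervals $I_j$. Splitting an increment at these jumps shows that $\bigcap_jE_{I_j}(S)\subset E_{[0,T)}(S+uN_r)$. By Lemma \ref{lemA}(iii),
\begin{equation}\label{glue}
\J\big(E_{[0,T)}(S+uN_r)\big)\le\sum_j\J(E_{I_j}(S)).
\end{equation}
Now let $I=[0,\ell)$, and redefine $S$ outside $[0,\ell]$ by $S(t+\ell)=S(t)+S(I)$. Apply \eqref{glue} to $S(\cdot+r)$. Each term on the right is at most $\J(E_I(S))$, by stationarity of increments. The average of $S(\cdot+r)+uN_r$ over $r\in[0,\ell)$ is affine with slope $(S(I)+u)/\ell$. Using Lemma \ref{lemA}(i) and letting $T\to\infty$, we get for every continuous $S$ and every interval $I$ of length $\ell$
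\begin{equation}\label{low}
\J(E_I(S))\ge\ell\,\theta\Big(u,\frac{S(I)+u}{\ell}\Big).
\end{equation}
This also holds if $S(I)+u\le0$: then $E_I(S)\subset\{B_H(I)\le0\}$, and the left side is infinite. Taking $S=0$ and $\ell=u/c$ gives $\ell\theta(u,c)\le-\ln\pk{\sup_{[0,\ell]}|B_H|\le u/2}<\infty$. Being convex and finite, $\theta$ is continuous on $(0,\infty)^2$. Since $J_T\ge T\theta(u,c+u/T)$ by \eqref{low}, the limit \eqref{theta} exists.

Lemma \ref{lemB} gives $J_{2\ell+1}\ge2J_\ell-C\ln(2+\ell)$. Iterating along $\ell_j=2^j(\ell+1)-1$ and dividing by $2^j$, we obtain, with $C$ depending only on $H$,
\begin{equation}\label{up}
J_\ell(u,c)\le(\ell+1)\theta(u,c)+C\ln(2+\ell).
\end{equation}

\step{Upper bound as $z\to\infty$} Let $1\le c\ell/u\le2$ and $\delta=z^{-3}$. By \eqref{pit}, the complement of $\A_\ell(u/(1+\delta),c/(1+\delta))$ has probability $q\sim\lambda(u,c)\ell$. As $(t-s)^H\le(u+c(t-s))/z$ and $\sqrt q=o(\delta)$, Lemma \ref{lemA}(v) gives $\J(\A_\ell(u,c))\le(1+o(1))\lambda\ell$. For $T\ge u/c$, the event $\A_T$ is the intersection of $T/\ell$ time shifts of $\A_\ell$ for one such $\ell$. By Lemma \ref{lemA}(iii),
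\begin{equation}\label{JA}
\J(\A_T(u,c))\le(1+o(1))\lambda(u,c)T\quad\text{as }z\to\infty,\text{ uniformly in }T\ge u/c.
\end{equation}
Hence $\theta\le(1+o(1))\lambda$.

\step{Lower bound as $z\to\infty$} By scaling we may fix $c$ and let $u\to\infty$. Choose a smooth real function $\chi$ supported in $[0,1]$ with $\int\chi=0$ and $\int_0^\infty|\hat\chi(r)|^2r^{2H-2}dr=1$. Then
\[
|\omega|^{1-2H}=\int_0^\infty|\hat\chi(r\omega)|^2r^{2H-2}dr.
\]
Splitting this integral at $R=u^{4/(1-H)}$, we represent $B_H$ in law as a sum $Y+Z$ of independent continuous Gaussian processes with stationary increments. The increments of $Y$ (the part $r\le R$) over sets at distance at least $R$ are independent. The process $Z$ is smooth, and $Z'(Rt)=u^{-4}\Xi(t)$, where $\Xi$ is a smooth stationary Gaussian process whose law does not depend on $u$. With $\ell=uR$, the Borell--TIS inequality gives
\[
\pk{\sup_{[0,\ell]}|Z'|>u^{-2}}\le Cue^{-u^4/C}=o(\lambda).
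\]
Put $c'=c+u^{-2}$, so that $\lambda(u,c')\sim\lambda(u,c)$. By \eqref{long} and \eqref{pit},
\[
1-\pk{E_{[0,\ell)}(u,c')}\ge(1-p_\ell(u,c'))-(1-p_{u^2}(u,c'))-e^{-u^{4-4H}/C}\sim\lambda\ell.
\]
Therefore $q_Y:=\pk{\exists\,0\le s\le t<\ell:Y(t)-Y(s)>u+c(t-s)}\ge(1-o(1))\lambda\ell$. Lemma \ref{lemA}(vi) and the independence of separated blocks give $J_{n(\ell+R)}\ge-n\ln(1-q_Y)\ge nq_Y$. Thus $\theta\ge(1-o(1))\lambda$.

We have shown that $\theta\sim\lambda$. Consequently, with $\beta=Hz^2/c$,
\begin{equation}\label{expo}
\theta(u,c+y/\beta)/\lambda(u,c)\to e^{-y}\quad\text{as }z\to\infty,\text{ locally uniformly in }y\in\R,
\end{equation}
and convexity gives $\mu\sim\beta\lambda$. Finally, $\theta(u,\cdot)$ is convex, non-increasing, positive for large $c$, and tends to $0$. Hence $\theta>0$ and $\mu>0$ everywhere. \QED

\subsection{Proof of Proposition \ref{prop.2}}
We start with the two bounds on which Theorems \ref{TH1} and \ref{TH2}(i) also rest. Write $\theta(x)=\theta(u,x)$ and $\psi(y)=\inf_{x>0}\{\theta(x)+y(x-c)\}$ for $y\ge0$.

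\begin{lem}\label{bounds}
Let $u,c>0$, $T\ge1$ and $\eta=\eta_{\A_T(u,c)}$.
\begin{enumerate}[(i)]
\item Let $I_1,\dots,I_n\subset[0,T)$ be intervals of length $\ell$ at mutual distance at least $1$, and let $f=\sum_jf_j\I_{I_j}$ with $f_j\ge0$. Then, with $C=C(H)$,
\[
\Lambda_T\ge\ell\sum_j\psi(f_j)-\tfrac12\|B_H(f)\|^2+\tfrac12\|\eta-B_H(f)\|^2-u\sum_jf_j-C(n-1)\ln(2+T).
\]
\item Let $g\ge-c/2$ on $\R$ satisfy $\|g\|_*<\infty$ and have Lipschitz constant $\kappa$ on $[0,T]$. Let $1\le\ell\le T$ be such that $\delta:=\kappa\ell+u/\ell\le c/4$. Then, with $C=C(H,u,c)$,
\[
\Lambda_T\le\tfrac12(\|g\|_*+C)^2+\int_0^T\theta(c+g(t)-\delta)dt+C\frac T\ell\ln(2+T).
\]
\end{enumerate}
\end{lem}

\textbf{Proof of Lemma \ref{bounds}.} (i) Let $G(t)=\E{B_H(t)\eta}$ and $S(t)=ct+G(t)$. By Lemma \ref{lemA}(ii), $\Lambda_T=\frac12\|\eta\|^2+\J(\A_T(S))$. Since $\A_T(S)\subset\bigcap_jE_{I_j}(S)$, applying Lemma \ref{lemB} $n-1$ times and then \eqref{low} gives
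\[
\J(\A_T(S))+C(n-1)\ln(2+T)\ge\sum_j\ell\,\theta\Big(c+\frac{G(I_j)+u}{\ell}\Big)\ge\sum_j\big(\ell\psi(f_j)-f_jG(I_j)-uf_j\big).
\]
As $\sum_jf_jG(I_j)=\E{B_H(f)\eta}$, it remains to complete the square.

(ii) Let $S(t)=ct+\int_0^tg$, and apply \eqref{glue} to $S(t)-ut/\ell$. On $I_j$ the slope of this function is at least $c_j=c+\inf_{I_j}g-u/\ell$, and $c_j\ge c+g(t)-\delta\ge c/4$ for $t\in I_j$. So by \eqref{up} the $j$th term is at most
\[
\int_{I_j}\theta(c+g(t)-\delta)dt+\theta(c/4)+C\ln(2+T).
\]
Averaging the service functions over $r$ restores the increments of $S$. Hence
\[
\J(E_{[0,T)}(S))\le\int_0^T\theta(c+g(t)-\delta)dt+C\frac T\ell\ln(2+T).
\]
For $r\in(0,1)$, splitting increments at $r$ shows that
\[
\A_1(u,c/2)\cap E_{[0,T)}(S)\subset\A_T(S+u\I_{[r,\infty)}).
\]
The field $(B_H(t)-B_H(s))/(u+c(t-s)/2)$, $t\in[0,1]$, $s\le t$, is continuous and vanishes at infinity. As a centered Gaussian element of a separable Banach space, it lies in the unit ball with positive probability. This symmetric event is contained in $\A_1(u,c/2)$, so $\J(\A_1(u,c/2))<\infty$. Average over $r$ with a fixed density $\chi\in C_c^\infty(0,1)$. By Lemma \ref{lemA}(i),(iii), for $\zeta=\xi_{g+u\chi}$,
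\[
\J(\A_T(u,c)^\zeta)\le C+\J(E_{[0,T)}(S)).
\]
Lemma \ref{lemA}(ii) finishes the proof. \QED

Since $\psi(\mu)=\theta(c)$, part (i) with $n=1$ and $f=\mu\I_{[0,T)}$ gives, for every $H$,
\begin{equation}\label{univ}
\Lambda_T\ge\theta T-\tfrac12\mu^2T^{2H}-u\mu.
\end{equation}

We now prove the proposition. Here $\beta=Hz^2/c$ is a constant multiple of $u^{2-2H}$. By \eqref{JA}, always $\Lambda_T\le(1+o(1))\lambda T$. Suppose that $\beta^2\lambda T^{2H-1}\to0$. The matching lower bound follows from \eqref{pit} if $T\le u^3$. If $T>u^3$, it follows from \eqref{univ}, because $\theta\sim\lambda$ and $\mu\sim\beta\lambda$.

Conversely, suppose that $\beta^2\lambda T^{2H-1}\ge\kappa>0$ along a sequence. Then $H>1/2$ and $\lambda T\to\infty$. For fixed $y>0$ put $g(t)=(y/\beta)h((t+T)/(2T))$. This function is non-negative, equals $y/\beta$ on $[-T,T]$, and satisfies $\|g\|_*^2\le Cy^2\lambda T/\kappa$. The event $\A_T(u,c)^{\xi_g}$ contains
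\[
\A_T(u,c+y/\beta)\cap\{|B_H(t)-B_H(s)|\le c(t-s)\text{ for }s\le-T,\ t\ge0\}.
\]
The second event is symmetric, and its probability tends to $1$ by \eqref{long}. Lemma \ref{lemA}(i)--(iii) and \eqref{JA} yield $\limsup\Lambda_T/(\lambda T)\le Cy^2/\kappa+e^{-y}$, which is less than $1$ for small $y$. \QED

\subsection{Proof of Theorem \ref{TH1}}
The lower bound on $\Lambda_T$ is \eqref{univ}. For the upper bound, take a smooth probability density $\rho$ supported in $[\epsilon,2\epsilon]$ and let $\zeta=\int(B_H(1+r)-B_H(-r))\rho(r)dr$. Then $\zeta=\xi_\phi$ with
\[
\phi(t)=H\int\big(\mathrm{sgn}(t+r)|t+r|^{2H-1}+\mathrm{sgn}(1+r-t)|1+r-t|^{2H-1}\big)\rho(r)dr.
\]
This function is bounded on $\R$, and smooth and strictly positive on $[0,1]$. Apply Lemma \ref{bounds}(ii) with $g(t)=\mu T^{2H-1}\phi(t/T)$ and $\ell=T^{1-H}$. Since $H<1/2$, $g\to0$ uniformly. Also $\|g\|_*=\mu T^H\|\zeta\|$ and $\delta=O(T^{H-1})=o(T^{2H-1})$. In particular $g-\delta>0$ on $[0,T]$ for large $T$, so only the right derivative of $\theta$ is involved:
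\[
\int_0^T\theta(c+g(t)-\delta)dt=\theta(c)T-\mu^2T^{2H}\int_0^1\phi+o(T^{2H}).
\]
The remaining errors are $O(T^H\ln T)$. Hence
\[
\limsup_{T\to\infty}\frac{\Lambda_T-\theta T}{T^{2H}}\le\mu^2\Big(\tfrac12\|\zeta\|^2-\E{B_H(1)\zeta}\Big).
\]
As $\epsilon\to0$ we have $\zeta\to B_H(1)$ in $\G$, and the right side tends to $-\mu^2/2$. \QED

\subsection{Proof of Theorem \ref{TH2}}
Write $b=b_T$, $\beta=Hz(u,b)^2/b$ and $V_T=T\lambda(u,b)$. By \eqref{bT},
\[
\beta\lambda(u,b)=bT^{1-2H},\qquad V_T=\frac b\beta T^{2-2H}\sim\frac{b^2T^{2-2H}}{2H(2H-1)\ln T}.
\]
Thus part (i) is equivalent to
\begin{equation}\label{goal}
\Lambda_T=\tfrac12\KH(b-c)^2T^{2-2H}+(\mathcal D_H+o(1))V_T.
\end{equation}
By \eqref{expo}, the convex functions $F_T(y)=\theta(b+y/\beta)/\lambda(u,b)$ converge to $e^{-y}$ locally uniformly.

\step{Upper bound in \eqref{goal}} Fix $\phi\in C_c^\infty(0,1)$. Apply Lemma \ref{bounds}(ii) with $\ell=T^H$ and
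\[
g(t)=(b-c)h(t/T)+\beta^{-1}\phi(t/T).
\]
Then $\delta=o(1/\beta)$, so the integral equals $V_T(\int_0^1e^{-\phi}+o(1))$. Further,
\[
\tfrac12\|g\|_*^2=T^{2-2H}\Big(\tfrac12\KH(b-c)^2+\frac{b-c}{\beta}\int w\phi+\frac{\|\phi\|_*^2}{2\beta^2}\Big),
\]
where $b\beta\to\infty$. The remaining terms are $T^{1-H+o(1)}=o(V_T)$. This gives the upper bound with $\int_0^1(w\phi+e^{-\phi})$ in place of $\mathcal D_H$. Now take $\phi=-\chi\ln w$, with smooth cut-offs $\chi$ increasing to $\I_{(0,1)}$.

\step{Lower bound in \eqref{goal}} Divide $[0,T)$ into $n=\lfloor T^{1-H}\rfloor$ equal blocks, and obtain $I_j$ by deleting the last unit interval of the $j$th block. On $I_j/T$, let $w_T$ be the mean of $w$ over $[(j-1)/n,j/n]$, and put $w_T=0$ elsewhere. Since $|w'(t)|\le C(t(1-t))^{-1/2-H}$,
\[
\|w_T-w\|_{L^2}^2=O(n^{2H-2}+n/T).
\]
As $k$ is locally integrable, $\|B_H(v)\|\le C\|v\|_{L^2}$ for $v$ supported in $[0,1]$. Hence both $\int w_T$ and $\|B_H(w_T)\|^2$ equal $\KH+O(T^{-\kappa})$ for some $\kappa>0$.

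Take $f(t)=(b-c)T^{1-2H}w_T(t/T)$ in Lemma \ref{bounds}(i), and put $\Upsilon_T(v)=\inf_y(F_T(y)+vy)$. Substituting $x=b+y/\beta$ in the definition of $\psi$, and using $\Upsilon_T(0)=0$, we get
\[
\ell\sum_j\psi(f_j)=(b-c)\int f+V_T\int_0^1\Upsilon_T\big((1-c/b)w_T(t)\big)dt.
\]
By convexity, $\Upsilon_T(v)\to v(1-\ln v)$ locally uniformly in $v>0$.

To pass to the limit we need a lower bound for large $v$. If $x=b+y/\beta\in[b/2,b]$, then $\theta\sim\lambda$ and $b^{2H}-x^{2H}\ge b^{2H-1}(b-x)$ give $F_T(y)\ge e^{|y|/2}/C$. If $0<x<b/2$, use $F_T(y)\ge F_T(y/2)$, and if $x\le0$ then $F_T(y)=\infty$. So $F_T(y)\ge y^2/C$ for all $y\le0$, and $\Upsilon_T(v)\ge-Cv^2$. Since $w_T\to w$ in $L^2$, Fatou's lemma shows that the last integral is at least $\mathcal D_H-o(1)$.

The terms $u\sum_jf_j$ and $n\ln T$ are $o(V_T)$. Therefore
\[
\Lambda_T\ge\tfrac12\KH(b-c)^2T^{2-2H}+(\mathcal D_H-o(1))V_T+\tfrac12\|\eta-B_H(f)\|^2.
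\]
This proves \eqref{goal}. It also gives the following estimate, which we shall need later:
\begin{equation}\label{stab}
\big\|\eta-bT^{1-2H}B_H(w(\cdot/T))\big\|=o(bT^{1-H}).
\end{equation}

We turn to part (ii). For $\nu'>0$ define $b'$ by $z':=z(u,b')=\sqrt{2\nu'\ln T}$. For $\nu'=\nu$ the asserted asymptotics is $\frac12\KH b'^2T^{2-2H}$.

\step{Lower bound on the probability in (ii)} If $\nu=2H-1$, it follows from (i). Otherwise take $\nu'>1-\gamma$, $\epsilon>0$ and $g(t)=b'h((t/T+\epsilon)/(1+\epsilon))$. Let $\widetilde{\mathbb P}$ have density $\exp(-\xi_g-\|g\|_*^2/2)$, so that the input acquires the drift $-g$. We have $g\ge0$, and $g=b'$ on $[-\epsilon T,T]$. By \eqref{pit} and \eqref{long}, $\widetilde{\mathbb P}\{Q(t)>u\}\le T^{-\nu'+o(1)}$ uniformly in $t\in[0,T]$. By Markov's inequality, $\widetilde{\mathbb P}\{L_u[0,T]\le T^\gamma\}\to1$. The relative entropy of $\widetilde{\mathbb P}$ is $\|g\|_*^2/2$, so the entropy inequality gives
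\[
-\ln\pk{L_u[0,T]\le T^\gamma}\le\frac{\|g\|_*^2/2+\ln2}{\widetilde{\mathbb P}\{L_u[0,T]\le T^\gamma\}}\sim\tfrac12\KH b'^2((1+\epsilon)T)^{2-2H}.
\]
Let $\epsilon\downarrow0$ and $\nu'\downarrow\nu$.

\step{Upper bound on the probability in (ii)} Let $\nu'<\nu$ and $0<\epsilon<\nu-\nu'$. Put
\[
t_*=\frac{Hu}{(1-H)b'}\to0,\qquad m=(b'-c)t_*^{1-H}\to\infty,\qquad X_j=\frac{B_H(j)-B_H(j-t_*)}{t_*^H}.
\]
Note that $X_j>z'-m$ implies $Q(j)>u$. Also $\int_0^1\#\{1\le j\le T:Q(j-y)>u\}dy\le L_u[0,T]$. Markov's inequality in $y$ and stationarity give
\begin{equation}\label{count}
\pk{L_u[0,T]\le T^\gamma}\le2\,\pk{\#\{1\le j\le T:X_j>z'-m\}\le2T^\gamma}.
\end{equation}
The correlations $\varrho_j=\E{X_0X_j}$, $j\ge1$, form a convex sequence decreasing to $0$, and $\varrho_j\sim t_*^{2-2H}k(j)$ uniformly in $j$ as $T\to\infty$. By P\'olya's criterion, $2\varrho_1,\varrho_1,\varrho_2,\dots$ is a covariance sequence. So in law $X_j=\sqrt{1-2\varrho_1}\,Y_j+Z_j$, where the $Y_j$ are i.i.d.\ standard normal and independent of the Gaussian sequence $Z$.

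Let $D=\{1\le j\le T:Z_j>-m\}$. Given $Z$, each $j\in D$ is counted in \eqref{count} independently, with probability at least $T^{-\nu'+o(1)}$. Since $1-\epsilon-\nu'>\max(\gamma,2-2H)$, Chernoff's bound shows that the case $|D|\ge T^{1-\epsilon}$ contributes at most $\exp(-T^{1-\epsilon-\nu'+o(1)})$, which is negligible.

For the other case, fix a positive continuous function $v$ on $[0,1]$. Put $v_j=v(j/T)$ and $M=\max\sum_{j\in D'}v_jZ_j$, where $D'$ runs over the sets of at most $T^{1-\epsilon}$ indices. Then $\E M\le CT^{1-\epsilon}\sqrt{\ln T}$, and each sum has variance at most $C|D'|^{2H}$. By the Borell--TIS inequality, $\pk{M>T}\le\exp(-T^{2-2H+2H\epsilon}/C)$, which is again negligible. If $M\le T$ and $|D|<T^{1-\epsilon}$, then
\[
\sum_{1\le j\le T}v_jZ_j\le-(1-o(1))mT\int_0^1v.
\]
The left side is centered Gaussian with variance $(1+o(1))t_*^{2-2H}T^{2H}\|B_H(v)\|^2$. Hence
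\[
-\ln\pk{L_u[0,T]\le T^\gamma}\ge(1-o(1))\frac{(\int_0^1v)^2}{2\|B_H(v)\|^2}\,b'^2T^{2-2H}.
\]
Let $v\to w$ in $L^2$ and $\nu'\uparrow\nu$. \QED

\subsection{Proof of Theorem \ref{TH3}}
By Pr\'ekopa's theorem \cite{Pre}, $\Lambda_T$ is convex in $(u,c)\in(0,\infty)^2$. Let $n_T=T$ and $\alpha=1$ if $H<1/2$. Let $n_T=T^{2-2H}(\ln T)^{1/H}$ and $\alpha=2-2H$ if $H>1/2$. By Theorems \ref{TH1} and \ref{TH2}, $\Lambda_T/n_T$ converges pointwise to a positive convex function $F$. Along the curve $P(a)=(a^{-H}u,a^{1-H}c)$ we have $F(P(a))=a^\alpha F(u,c)$.

If $v$ is any subgradient of $F$ at $(u,c)$, then the smooth function $a\mapsto F(P(a))-v\cdot P(a)$ has a minimum at $a=1$. Hence $v\cdot P'(1)=\alpha F(u,c)$.

Put $a=1+s/T$. By \eqref{scal} and convexity,
\[
v_T\cdot\frac{P(a)-P(1)}{a-1}\le\frac{\Lambda_{T+s}(u,c)-\Lambda_T(u,c)}{n_T(a-1)}\le v_T'\cdot\frac{P(a)-P(1)}{a-1},
\]
where $v_T$ and $v_T'$ are subgradients of $\Lambda_T/n_T$ at $P(1)$ and $P(a)$. Since $P(a)\to P(1)$, these subgradients are bounded, and all their limit points are subgradients of $F$ at $(u,c)$ \cite[Thm 24.5]{Roc}. So both outer terms tend to $\alpha F(u,c)$. Thus $\Lambda_{T+s}-\Lambda_T\sim\alpha s\Lambda_T/T\sim s\,r(T)$. \QED

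\subsection{Proof of Theorem \ref{TH4}}
Write $\A=\A_T(u,c)$, $\eta=\eta_\A$, $b=b_T$, $\varepsilon=\varepsilon_T$ and $G(t)=\E{B_H(t)\eta}=-\E{B_H(t)\,|\,\A}$. We show that near $t_T$ the function $G$ has slope about $h(x)b$, and that the centered process $B_H+G$ is asymptotically an fBm.

\step{The conditional drift is a potential} For $\phi\in C_c^\infty(\R)$, the event $\A^{-\xi_\phi}$ means no overflow at service rate $c-\phi$. By \eqref{CM},
\begin{equation}\label{Delta}
\Delta(\phi):=-\ln\frac{\pk{\A^{-\xi_\phi}}}{\pk\A}=\tfrac12\|\phi\|_*^2-\ln\E{e^{\xi_\phi}\,\big|\,\A}.
\end{equation}
The functional $\Delta$ is increasing, and convex by Pr\'ekopa's theorem. Its derivative at $0$ is $\phi\mapsto\E{\xi_\phi\eta}$. Being a positive distribution, this derivative is a Radon measure $\mathfrak m$. It is carried by $(-\infty,T]$, and $\int\phi\,d\mathfrak m\le\Delta(\phi)$.

Let $0\le f\in C_c^\infty(\R)$ and $\phi_j=(k*f)\chi(\cdot/2^j)$, where $\chi\in C_c^\infty(\R)$ is even, non-increasing on $[0,\infty)$ and equal to $1$ near $0$. By scaling, $\|\phi_{j+1}-\phi_j\|_*=O(2^{j(H-1)})$, so $\xi_{\phi_j}\to B_H(f)$. Monotone convergence gives $\E{B_H(f)\eta}=\int k*f\,d\mathfrak m$. Thus $G$ is absolutely continuous, with
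\[
G'=g:=k*\mathfrak m\ge0.
\]
Put $R=(\ln T)^{1/(1-H)}$, $\tilde k(t)=k(|t|+R)$ and $\tilde g=\tilde k*\mathfrak m$. Then $g\ge\tilde g(t_0)$ on $[t_0-R,t_0+R]$, for every $t_0$.

Testing \eqref{stab} against $\xi_{\phi(\cdot/T)}$ shows that $\mathfrak m_T:=\mathfrak m(T\,\cdot)/(bT^{2-2H})$ converges vaguely to $w(t)dt$. Since $\tilde g(Ty)/b=\int k(|y-t|+R/T)\mathfrak m_T(dt)$, truncation of the kernel gives
\begin{equation}\label{liminf}
\liminf_{T\to\infty}\tilde g(Ty_T)/b\ge h(y)>0\quad\text{whenever }y_T\to y\in\R.
\end{equation}

\step{Local bounds} Fix $u'\in(0,u)$. Let $K(t_0)$ be the event that $B_H(t)-B_H(s)\le u'+c(t-s)$ whenever $t\in[0,T]$ and $[s,t]$ meets $[t_0-2,t_0+2]$. Put $\pi(t_0)=-\ln\pk{K(t_0)\,|\,\A}$. We claim that, for fixed $\alpha>0$ and uniformly in $t_0$,
\begin{equation}\label{pi}
\pi(t_0)\le
\begin{cases}
T^{-(2H-1)\alpha^{2H}(u'/u)^{2-2H}+o(1)}&\text{if }\tilde g(t_0)\ge\alpha b,\\
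\exp(-|t_0|^{2-2H}/C)&\text{if }t_0\le-T.
\end{cases}
\end{equation}
By Lemma \ref{lemA}(iv), $\pi(t_0)\le\J(K(t_0)^\eta)$, and the service rate in $K(t_0)^\eta$ is $c+g\ge c$. Fix $\delta\in(0,1)$, divide all right-hand sides in $K(t_0)^\eta$ by $1+\delta$, and let $q$ be the probability that one of the resulting inequalities fails. Since $(t-s)^H\le C(u'+c(t-s))$, Lemma \ref{lemA}(v) gives $\pi(t_0)\le2q$ once $q$ is small.

Suppose that $\tilde g(t_0)\ge\alpha b$. By \eqref{pit}, the intervals $[s,t]\subset[t_0-R,t_0+R]$ contribute to $q$ at most
\[
3R\,\lambda\Big(\frac{u'}{1+\delta},\frac{\alpha b}{1+\delta}\Big)=T^{-(2H-1)\alpha^{2H}(u'/u)^{2-2H}(1+\delta)^{-2}+o(1)}.
\]
All other intervals have length at least $R-2$, and by \eqref{long} they contribute at most $\exp(-(\ln T)^2/C)$. Since $\delta$ is arbitrary, the first bound follows. If $t_0\le-T$, every interval has length at least $|t_0|-2$, and \eqref{long} gives the second bound.

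If $\phi$ is supported in $[t_0-2,t_0+2]$ and $\int|\phi|\le u-u'$, then $\A\cap K(t_0)\subset\A^{-\xi_\phi}$. Hence
\begin{equation}\label{mass}
\Delta(\phi)\le\pi(t_0),\qquad\text{and so}\qquad\mathfrak m([t_0-1,t_0+1])\le\frac{4\pi(t_0)}{u-u'}.
\end{equation}
By \eqref{liminf}--\eqref{mass}, $\mathfrak m((-\infty,-T])\to0$, and there is $\kappa>0$ such that every interval of length $2$ has mass at most $T^{-\kappa}$. As $\int(k-\tilde k)=2HR^{2H-1}$, for each such interval $I$
\begin{equation}\label{diff}
0\le\int_I(g-\tilde g)\le2R^{2H-1}T^{-\kappa}=o(\varepsilon^H).
\end{equation}

\step{Convergence of the drift} Fix $\alpha>1$ and choose $u'$ with $\alpha^{2H}(u'/u)^{2-2H}>1$. The set $F=\{\tilde g\le\alpha b\}$ is closed. By \eqref{pi} and \eqref{mass}, for large $T$ every unit interval that meets $F^c$ has mass at most $T^{1-2H}$. Therefore, uniformly on $\R$,
\[
\tilde k*(\I_{F^c}\mathfrak m)\le CT^{1-2H}\sum_{1\le j\le3T}j^{2H-2}+o(1)=O(1).
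\]
The continuous function $\tilde k*(\I_F\mathfrak m)$ is at most $\alpha b$ on $F$. It is convex on each bounded component of $F^c$, and it decreases away from $F$ on any unbounded one. So it is at most $\alpha b$ everywhere. Since $\alpha>1$ is arbitrary, $\limsup_T\sup_t\tilde g(t)/b\le1$.

Together with \eqref{liminf}, this gives $\tilde g(Ty_T)/b\to h(y)$ whenever $y_T\to y\in[0,1]$. The same holds for $y>1$, because $\mathfrak m_T$ converges weakly and has no mass on $(1,\infty)$. Using \eqref{diff} and $\varepsilon^{1-H}=1/b$, we conclude that
\begin{equation}\label{drift}
\widehat S_T(t):=\varepsilon^{-H}\big(c\varepsilon t+G(t_T+\varepsilon t)-G(t_T)\big)\to h(x)t\quad\text{locally uniformly}.
\end{equation}

\step{Convergence of the fluctuations} Let $U_T$ be the isometry of $\G$ given by $U_TB_H(t)=\varepsilon^{-H}(B_H(t_T+\varepsilon t)-B_H(t_T))$, and put
\[
\widehat X_T(t)=U_TB_H(t)-\E{U_TB_H(t)\,|\,\A}.
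\]
For $\phi\in C_c^\infty(\R)$ we have $U_T\xi_\phi=\xi_{\phi_T}$, where $\phi_T(t)=\varepsilon^{H-1}\phi((t-t_T)/\varepsilon)$ and $\int|\phi_T|\to0$. By \eqref{liminf}--\eqref{mass}, $\Delta(\pm\phi_T)\le\pi(t_T)\to0$. By convexity, $\Delta(\phi_T)\ge-\Delta(-\phi_T)$, so $\Delta(\phi_T)\to0$. Apply this and \eqref{Delta} to all multiples of $\phi$. It follows that, given $\A$, the variable $U_T\xi_\phi$ converges in law to $N(0,\|\xi_\phi\|^2)$, and its mean tends to $0$.

The $\xi_\phi$ are dense in $\G$, since by the first step their closure contains all $B_H(f)$ with $f\in C_c^\infty(\R)$. Inequality \eqref{BL} of the Appendix, with $p=2$, now shows that $U_T\xi-\E{U_T\xi\,|\,\A}$ converges conditionally in law to $N(0,\|\xi\|^2)$ for every $\xi\in\G$. For large $p$, \eqref{BL} and Kolmogorov's criterion give tightness of $\widehat X_T$, as well as
\begin{equation}\label{sup}
\E{\sup_{|t|\le M}|\widehat X_T(t)|\,\Big|\,\A}\le CM^H,\quad M>0.
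\end{equation}
Thus $\widehat X_T\Rightarrow B_H$ in $C(\R)$, conditionally on $\A$.

\step{Convergence of the workload} We have
\[
\varepsilon^{-H}Q(t_T+\varepsilon t)=\sup_{s\le t}\big(\widehat X_T(t)-\widehat X_T(s)-\widehat S_T(t)+\widehat S_T(s)\big).
\]
By \eqref{liminf}, the slope of $\widehat S_T$ on $[-T/\varepsilon,0]$ is at least some constant $\alpha_0\in(0,1)$, and it is at least $c/b$ everywhere. Hence, for large $T$, $\widehat S_T(s)\le-\alpha_0|s|^{(1+H)/2}$ for all $s\le-1$. Summing \eqref{sup} over dyadic scales gives
\[
\pk{\exists\,s\le-M:\ |\widehat X_T(s)|>\tfrac{\alpha_0}2|s|^{(1+H)/2}\,\Big|\,\A}\le CM^{-(1-H)/2}.
\]
So, for $t$ in a compact set, the supremum may be restricted to $s\ge-M$, except on an event whose conditional probability tends to $0$ as $M\to\infty$, uniformly in large $T$. The continuous mapping theorem and \eqref{drift} complete the proof. \QED

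\section{Appendix}
We use three published facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{Pre}.
\item Bounded, even, log-concave functions of a centered Gaussian vector are non-negatively correlated \cite{Roy}.
\item If the law of a centered Gaussian vector is reweighted by a log-concave function, then the centered absolute moments of order $p\ge1$ of linear functionals do not increase \cite[Thm 5.1]{BL}.
\end{itemize}
Approximating by finite intersections, we obtain from the last fact, for every convex event $K$ of positive probability,
\begin{equation}\label{BL}
\E{\big|\xi-\E{\xi\,|\,K}\big|^p\,\Big|\,K}\le\E{|\xi|^p},\quad\xi\in\G,\ p\ge1.
\end{equation}

Part (iii) of the next lemma is a tilted correlation inequality of the kind obtained in \cite{CO}, extending \cite{NT}; see also \cite{Am}. To keep the paper self-contained, we derive it from \cite{Roy} by the self-convolution argument known from the theory of Brascamp--Lieb inequalities.

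\begin{lem}\label{lemA}
Let $K=\bigcap_i\{\xi_i\le a_i\}$, $K_1$ and $K_2$ be convex events.
\begin{enumerate}[(i)]
\item $\J$ is non-increasing under inclusion, and $\J(K)\ge-\ln\pk K$, with equality if $K$ is symmetric. Further, $\J(K)$ is convex in $(a_i)$. If $(a_i)$ is the average of sequences $(a_i(r))$ with respect to a probability measure, then $\J(K)\le\sup_r\J(\bigcap_i\{\xi_i\le a_i(r)\})$.
\item For all $\eta\in\G$, $-\ln\pk K\le\frac12\|\eta\|^2+\J(K^\eta)$. If $\pk K>0$, equality holds for $\eta=\eta_K$.
\item $\J(K_1\cap K_2)\le\J(K_1)+\J(K_2)$.
\item If $\pk{K_1}>0$ and $\eta=\eta_{K_1}$, then $-\ln\pk{K_2\,|\,K_1}\le\J(K_2^\eta)$.
\item If $q=1-\pk K\le1/2$, then $\J\big(\bigcap_i\{\xi_i\le a_i+2\sqrt q\,\|\xi_i\|\}\big)\le-\ln(1-q)$.
\item Suppose that all $a_i>0$ and that $(\xi_i)$ has the law of $(\xi_i'+\xi_i'')$, where $(\xi_i')$ and $(\xi_i'')$ are independent centered Gaussian sequences. Then $\J(K)\ge-\ln\pk{\xi_i'\le a_i\text{ for all }i}$.
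\end{enumerate}
\end{lem}

\textbf{Proof of Lemma \ref{lemA}.} A component of $\xi$ orthogonal to all $\xi_i$ multiplies $\E{e^\xi\I_K}$ by a factor at least $1$. So $\G$ may be replaced by any Gaussian space containing the $\xi_i$. Interchanging two suprema shows that $\J(\bigcap_{i\le n}\{\xi_i\le a_i\})\uparrow\J(K)$. In (i), (iii) and (vi) we may therefore assume that the events are polyhedra in $\R^d$, equipped with the standard Gaussian density $\varphi$.

If $0$ is not an interior point of $K$, a separating hyperplane shows that $\J(K)=\infty$. Otherwise $v\mapsto\int_Ke^{v\cdot x}\varphi(x)dx$ is coercive. At its minimiser $v$,
\begin{equation}\label{pK}
p_K(x)=e^{\J(K)+v\cdot x}\I_K(x)\varphi(x)
\end{equation}
is a bounded probability density with mean zero.

(i) Monotonicity is clear. The inequality follows by taking $\xi=0$, and the equality from Jensen's inequality. For fixed $\xi$, $-\ln\E{e^\xi\I_K}$ is convex in $(a_i)$ by Pr\'ekopa's theorem, and hence so is the supremum over $\xi$. The last claim holds because a finite-dimensional convex set contains the mean of any integrable probability law carried by it.

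(ii) By \eqref{CM},
\[
\tfrac12\|\eta\|^2+\J(K^\eta)=\sup_{\zeta\in\G}\big(\E{\zeta\eta}-\ln\E{e^{-\zeta}\I_K}\big).
\]
The value at $\zeta=0$ is $-\ln\pk K$. For $\eta=\eta_K$ this is the maximum, by Jensen's inequality.

(iii) We may assume that $0$ is interior to $K_1$ and $K_2$, and hence to $K_1\cap K_2$. For a bounded log-concave function $f$ put
\[
\mathcal Rf(y)=\int f\Big(\frac{y+x}{\sqrt2}\Big)f\Big(\frac{y-x}{\sqrt2}\Big)\varphi(x)dx.
\]
This is again bounded and log-concave. The product of the two values of $f$ is even and log-concave in $x$, so Royen's inequality gives $\mathcal R(f_1f_2)\ge\mathcal Rf_1\,\mathcal Rf_2$. Since $\mathcal R$ is monotone, induction gives
\[
\mathcal R^j\I_{K_1\cap K_2}(0)\ge\mathcal R^j\I_{K_1}(0)\,\mathcal R^j\I_{K_2}(0).
\]
Moreover $\varphi(y)\mathcal Rf(y)=2^{d/2}(f\varphi)^{*2}(\sqrt2y)$. With $N=2^j$, for each of the three sets we get
\[
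\varphi(0)\mathcal R^j\I_K(0)=N^{d/2}(\I_K\varphi)^{*N}(0)=e^{-N\J(K)}N^{d/2}p_K^{*N}(0).
\]
By the local central limit theorem, $N^{d/2}p_K^{*N}(0)$ has a positive finite limit. Take logarithms, divide by $N$ and let $j\to\infty$.

(iv) By (ii) and (iii),
\[
-\ln\pk{K_1\cap K_2}\le\tfrac12\|\eta\|^2+\J(K_1^\eta)+\J(K_2^\eta)=-\ln\pk{K_1}+\J(K_2^\eta).
\]

(v) Since $|\E{\xi\I_K}|=|\E{\xi\I_{K^c}}|\le\sqrt q\,\|\xi\|$, we have $\|\eta_K\|\le2\sqrt q$. So the event in (v) contains $K^{\eta_K}$, and $\J(K^{\eta_K})\le-\ln\pk K$ by (ii).

(vi) The function $\Phi(y)=-\ln\pk{\xi_i'+y_i\le a_i,\ i\le n}$ is convex, and finite near $0$. If $v$ is a subgradient at $0$, then $\E{e^{v\cdot\xi''}\I_K}=\E{e^{v\cdot\xi''-\Phi(\xi'')}}\le e^{-\Phi(0)}$. \QED

The last lemma reverses (iii) for separated time intervals. The positivity of the angle between past and future of fBm, which enters its proof, is known; see \cite{NS}.

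\begin{lem}\label{lemB}
Let $I_1,I_2$ be subintervals of an interval of length $T$, at distance at least $1$. For $j=1,2$, let $K_j$ be a convex event whose defining variables are increments of $B_H$ within $I_j$. Then, with $C=C(H)$,
\[
\J(K_1\cap K_2)\ge\J(K_1)+\J(K_2)-C\ln(2+T).
\]
\end{lem}

\textbf{Proof of Lemma \ref{lemB}.} We may assume that $I_1\subset[-T,-1/2]$, $I_2\subset[1/2,T]$ and $\J(K_1\cap K_2)<\infty$. We may also assume that $K_j$ is defined by finitely many increments, which span a space $\G_j$. Let $\rho_i$ be the canonical correlations of $\G_1$ and $\G_2$, i.e., the singular values of the cross-covariance matrix of two orthonormal bases. We first show that
\begin{equation}\label{canon}
\max_i\rho_i\le\rho(H)<1,\qquad\sum_i\rho_i\le C\ln(2+T).
\end{equation}

Multiplication of $f$ by the sign function acts on $\hat f$, up to a constant factor, as the Hilbert transform. This transform is bounded on $L^2(|\omega|^{1-2H}d\omega)$, since $|1-2H|<1$ \cite{HMW}. By \eqref{spec}, $\|\zeta_1-\zeta_2\|\le C\|\zeta_1+\zeta_2\|$ for all $\zeta_j\in\G_j$, which gives the first bound.

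For step functions $f_j$ supported in $I_j$,
\[
\E{B_H(f_1)B_H(f_2)}=\frac{H(2H-1)}{\Gamma(2-2H)}\int_0^\infty y^{1-2H}l_y(f_1)l_y(f_2)dy,\qquad l_y(f)=\int f(t)e^{-y|t|}dt.
\]
Put $r=\min(T,1/y)$. On $[1/2,T]$ we can write $e^{-yt}=e^{-y/2}\phi((t-1/2)/r)$, with $\phi$ in a fixed bounded subset of the Schwartz space. Indeed, take $\phi(s)=e^{-yrs}$, cut off smoothly to the left of $0$ and, if $y<1/T$, also to the right of $1$. Hence $|l_y(f_2)|\le Ce^{-y/2}r^{1-H}\|B_H(f_2)\|$, and likewise for $f_1$. The cross-covariance is thus an integral of rank-one forms, and its trace norm satisfies
\[
\sum_i\rho_i\le C\int_0^\infty y^{1-2H}\min(T,1/y)^{2-2H}e^{-y}dy\le C\ln(2+T).
\]
This proves \eqref{canon}.

Let $\gamma_1=N(0,\Sigma)$ be the joint law of the two bases, and let $\gamma_0=N(0,\mathrm{Id})$. The eigenvalues of $\Sigma$ other than $1$ are $1\pm\rho_i$. Let $\gamma_*$ be the centered law \eqref{pK} associated with $K_1\cap K_2$, written in these coordinates. With $D$ denoting relative entropy, $D(\gamma_*|\gamma_1)=\J(K_1\cap K_2)$. The covariance matrix $\Sigma_*$ of $\gamma_*$ satisfies $0\le\Sigma_*\le\Sigma$, by \cite[Thm 5.1]{BL}.

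Since $\gamma_*$ is centered and carried by $K_1\times K_2$, Jensen's inequality gives $D(\gamma_*|\gamma_0)\ge-\ln\int_{K_1\times K_2}e^{v\cdot x}\gamma_0(dx)$ for every $v$. The integral factorises, so $D(\gamma_*|\gamma_0)\ge\J(K_1)+\J(K_2)$. Finally,
\begin{align*}
D(\gamma_*|\gamma_0)-D(\gamma_*|\gamma_1)&=-\tfrac12\ln\det\Sigma+\tfrac12\mathrm{tr}\big((\Sigma-\mathrm{Id})\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}\big)\\
&\le-\tfrac12\sum_i\ln(1-\rho_i^2)+\tfrac12\sum_i\rho_i\le\frac{1}{1-\rho(H)^2}\sum_i\rho_i,
\end{align*}
and \eqref{canon} completes the proof. \QED

\end{document}
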